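# Goodness-of-fit for copula densities with rank statistics of a given order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank statistic has order $k$ when it is a sum of terms, each depending on the relative ranks of at most $k$ of the $n$ observations. We determine how well such statistics can test a parametric copula model against bounded $d$-variate copula densities in a Besov ball with $s\ge 1/2$ and $p\ge2$. The best separation rate in the $L_2$-norm is
$$(nk^{3d})^{-s/(2s+2d)}\ \vee\ n^{-2s/(4s+d)} .$$
The result concerns threshold tests that keep their level when the critical value is lowered by a small fixed fraction of the null standard deviation. This condition is not needed for symmetric statistics of fixed order. The lower bound holds for every $k$ and every Hölder-parametrized model containing the independence copula. The upper bound holds for analytic models when $k\ge k_0\log n$, and for polynomial models when $k\ge k_0$. For a bivariate model meeting both sets of conditions, order $n^{1/(4s+2)}$ is therefore necessary and sufficient to reach the minimax rate.

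## 1 Introduction

By Sklar's theorem, a continuous multivariate law is determined by its margins and its copula. When the margins are unknown, the fit of a copula model is assessed through ranks. Two groups of procedures are available.

The first group relies on the empirical copula or on small patterns in the rank plot; see Genest, Rémillard and Beaudoin (2009) for a review of empirical copula tests. For the hypothesis of independence, it includes Kendall's tau, Spearman's rho, the statistics of Hoeffding (1948) and of Bergsma and Dassios (2014), and the Cramér–von Mises statistic. Each of these is a sum of terms that compare at most five observations. Even-Zohar (2020) describes the null fluctuations of all bivariate pattern statistics of fixed length. Baringhaus and Grübel (2026a,b) study pattern-based tests and their efficiency.

The second group estimates a distance between densities. Gayraud and Tribouley (2009) treat it from the minimax point of view of Ingster (1993). For bivariate Besov alternatives with $s\ge1/2$ and $p\ge 2$, they obtain the rate $n^{-s/(2s+1)}$, up to a $\log\log$ factor due to adaptation. Each term of their statistic ranks two observations among $n_1$ others, with $n_1$ proportional to $n$. Their resolution $2^j$ must stay below $\sqrt{n_1}$.

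We ask how far this number can be reduced, allowing any kernel and any way of splitting and averaging. Call **order** the number of observations ranked together in one term. Under the conditions stated in the abstract, the bivariate answer is as follows.

| Order $k$ | Best separation rate |
|---|---|
| fixed | $n^{-s/(2s+4)}$ |
| $k\le n^{1/(4s+2)}$ | $(nk^6)^{-s/(2s+4)}$ |
| $k\ge n^{1/(4s+2)}$ | $n^{-s/(2s+1)}$ |

Thus resolution $2^j$ costs order $2^{j/2}$, the fourth root of what the condition $2^j\le\sqrt{n_1}$ demands, and no further reduction is possible.

The main result is the **lower bound**. We couple a null sample with an alternative sample so that every statistic of order $k$ takes nearly the same value on both. The **upper bound** is attained by an explicit statistic built from Chebyshev polynomials.

Some earlier results are close to ours. Ermakov (2021) finds the rate $n^{-s/(2s+2)}$ for one particular statistic, the univariate Cramér–von Mises statistic. Berrett, Kontoyiannis and Samworth (2021) and Kim, Balakrishnan and Wasserman (2022) reach minimax rates for independence with $U$-statistics of order four. Their kernels use the values of the observations, and not only their relative ranks. Bounding all statistics of a given degree at once is the idea of the low-degree method (Kunisky, Wein and Bandeira, 2019). That method controls differences of means, and deducing the failure of tests is a separate problem (Hsieh et al., 2026). Our coupling controls distributions directly. We know of no earlier separation bound for the whole class of rank statistics of a given order, even a fixed one.

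Section 2 defines the classes of statistics and of densities. Section 3 builds the test and Section 4 states the minimax problem. The theorems are in Section 5, followed by examples in Section 6 and a discussion in Section 7. Sections 8 and 9 prove the upper and the lower bound. The remaining lemmas are proved in the appendices.

## 2 Rank Setting

We observe i.i.d. vectors $X_1,\dots,X_n$ in $\mathbb R^d$, $d\ge2$, with continuous margins and copula density $c$. Ranks are unchanged by the marginal transformations, so we work with i.i.d. vectors $U_i=(U_i^1,\dots,U_i^d)$ of density $c$. Their law is $P_c$, and $P_0$ corresponds to $c\equiv1$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2$ of Lebesgue measure. Constants hidden in $\lesssim$ never depend on $n$, $k$, or the particular density or statistic.

### 2.1 Rank statistics of order $k$

**Definition 1.** The space $\mathcal R_k$ consists of the statistics $T=\sum_{B}h_B$, where $B$ runs over the subsets of $\{1,\dots,n\}$ of size at most $k$, and $h_B$ is any function of the $d$ orderings of $(U_i^j)_{i\in B}$, $j=1,\dots,d$.

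The functions $h_B$ may depend on $n$ and on $B$, and their size is not restricted.

A *chamber* of $[0,1]^m$ is a set $\{u_{\pi(1)}<\dots<u_{\pi(m)}\}$, where $\pi$ is a permutation. Let $\mathcal V_{m,k}\subset L_2([0,1]^m)$ be the space of functions that agree on each chamber with a polynomial of total degree at most $k$. The following observation appears, for $d=2$, in Even-Zohar (2020).

**Lemma 1.** *Let $T=\sum_A T_A$ be the Hoeffding decomposition of $T\in\mathcal R_k$ under $P_0$. Then $T_A=0$ for $|A|>k$. Otherwise $T_A\in\mathcal V_{|A|,k}^{\otimes d}$, with one tensor factor for each coordinate.*

*Proof.* By linearity, let $T$ be the indicator of $d$ prescribed orderings on one set $B$. Then $T_A=0$ unless $A\subset B$. Given $(U_i)_{i\in A'}$, with $A'\subset B$, the expectation of $T$ factorizes over the coordinates. Each factor is the indicator of an ordering times a monomial of degree $|B\setminus A'|$ in the spacings of the given points. Finally, $T_A$ is a signed sum of these conditional expectations over $A'\subset A$. ∎

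### 2.2 Besov spaces

Fix $s\ge1/2$, $2\le p\le\infty$ and $M>0$. Let $\|\cdot\|_B$ be the norm of $B^s_{p,\infty}([0,1]^d)$, and set
$$\mathcal F=\{c\text{ copula density}:\ \|c-1\|_B\le M,\ \|c-1\|_\infty\le M\}.$$
We use two standard facts.

* **(B1)** If $N\ge1$ and $\|\partial^\alpha g\|_\infty\lesssim N^{|\alpha|}$ for $|\alpha|\le\lfloor s\rfloor+1$, then $\|g\|_B\lesssim N^s$.
* **(B2)** For every $L>0$ there is $g_L$ with $\|g-g_L\|\lesssim\|g\|_BL^{-s}$ and $\|\nabla g_L\|\le L\|g_L\|$.

The second combines the Jackson and Bernstein inequalities for a regular wavelet basis of the cube (Cohen, Daubechies and Vial, 1993). One takes for $g_L$ a wavelet projection of $g$, or $0$ when $L$ is small.

## 3 Statistical Procedures

### 3.1 A polynomial kernel

Let $D\ge1$ be an integer, $\beta=D^2$, and $\mathsf T_D$ the Chebyshev polynomial of degree $D$. On $[0,1]$, define
$$q(w)=\beta^3\Big(\frac{1-\mathsf T_D(1-2w)}{2\beta w}\Big)^4,\qquad \varphi(t)=\int_t^1(w-t)\,q(w)\,dw .$$
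Thus $q$ is a Jackson kernel, and $\varphi$ is a polynomial of degree at most $4D-2$. For $w=\sin^2\vartheta$, the fraction equals $\sin^2(D\vartheta)/(D\sin\vartheta)^2$. Hence
$$0\le q(w)\le\beta^3\min\{1,(\beta w)^{-4}\},\qquad q(w)\ge(2/\pi)^8\beta^3\quad\text{for }w\le1/\beta .\tag{1}$$
It follows that
$$\int_0^1w^iq(w)\,dw\lesssim\beta^{2-i}\quad(i=0,1,2),\qquad 0\le\varphi(t)\lesssim\beta(1+\beta t)^{-2}.\tag{2}$$

Put $\Phi(x,y)=\prod_j\varphi(|x^j-y^j|)$. For finite signed measures on the cube, let $\langle\mu,\mu'\rangle_\Phi=\iint\Phi\,d\mu\,d\mu'$. Functions are identified with the measures of which they are the densities. As in Pólya's criterion, $\varphi$ is a mixture of triangular kernels, so
$$\|\mu\|_\Phi^2=\int_{[0,1]^d}\Psi_\mu(w)\prod_jq(w_j)\,dw,\qquad \Psi_\mu(w)=\int_{\mathbb R^d}\mu\Big(\prod_j[z_j,z_j+w_j)\Big)^2dz .\tag{3}$$
In particular, the form is positive semidefinite.

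### 3.2 Test procedure

Let $\mathcal C_\Lambda=\{c_\lambda:\lambda\in\Lambda\}$ be the model. Let $\mathcal P_D$ be the space of polynomials of degree at most $D$ in each variable, and let $Q_\lambda\in\mathcal P_D$ be a best uniform approximation of $c_\lambda$.

As in Gayraud and Tribouley (2009), split the indices into sets $\mathcal I_1,\mathcal I_2$, here of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $\widehat F^j$ be the empirical margins of the first part, and put $\widehat U_i=(\widehat F^j(U_i^j))_{j\le d}$ for $i\in\mathcal I_2$. Define
$$\widetilde T_\lambda=\frac1{n_2(n_2-1)}\sum_{i\ne i'\in\mathcal I_2}\big\langle\delta_{\widehat U_i}-Q_\lambda,\ \delta_{\widehat U_{i'}}-Q_\lambda\big\rangle_\Phi .\tag{4}$$

**This statistic belongs to $\mathcal R_{5dD}$.** Indeed, $n_1|\widehat U_i^j-\widehat U_{i'}^j|$ is a sum, over $l\in\mathcal I_1$, of the indicators that $U_l^j$ lies between $U_i^j$ and $U_{i'}^j$. Expanding the polynomial $\varphi$ shows that $\Phi(\widehat U_i,\widehat U_{i'})$ has order at most $2+d(4D-2)$. Next, $x\mapsto\langle\delta_x,Q_\lambda\rangle_\Phi$ belongs to $\mathcal P_{5D-1}$. Its value at $\widehat U_i$ therefore has order at most $1+d(5D-1)$.

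## 4 Minimax Theory

We test
$$H_0:c\in\mathcal C_\Lambda\qquad\text{against}\qquad H_1:c\in\Gamma(v)=\Big\{c\in\mathcal F:\inf_\lambda\|c-c_\lambda\|\ge v\Big\}.$$
Write $P_\lambda$ for $P_{c_\lambda}$. Let $\sigma_\lambda(T)$ and $\sigma_0(T)$ be the standard deviations of $T$ under $P_\lambda$ and $P_0$.

**Definition 2.** A *test of order $k$* is given by statistics $T_\lambda\in\mathcal R_k$ and critical values $t_\lambda$. It rejects $H_0$ when $T_\lambda>t_\lambda$ for every $\lambda$. It has *level $\alpha$ with slack $\delta$* if
$$P_\lambda\big(T_\lambda>t_\lambda-\delta\sigma_\lambda(T_\lambda)\big)\le\alpha\qquad\text{for all }\lambda\in\Lambda .\tag{5}$$

The statistics may of course be free of $\lambda$. Condition (5) excludes tests whose level depends on an infinitely precise critical value. By Chebyshev's inequality, it holds for $t_\lambda=E_\lambda T_\lambda+(\delta+\alpha^{-1/2})\sigma_\lambda(T_\lambda)$, whatever the statistics.

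**Definition 3.** A sequence $v_n$ is the *minimax rate of order $k=k_n$* if, for all $\alpha,\delta\in(0,1)$, there are $a,A>0$ such that the following holds for large $n$.

* Every test of order $k$ and level $\alpha$ with slack $\delta$ has minimal power at most $\alpha+\delta$ on $\Gamma(av_n)$.
* Some such test has power at least $1-\alpha$ on all of $\Gamma(Av_n)$.

## 5 Main results

Set $\kappa=k\wedge n^{1/(4s+d)}$ and
$$v_{n,k}=(n\kappa^{3d})^{-s/(2s+2d)}=(nk^{3d})^{-s/(2s+2d)}\vee n^{-2s/(4s+d)} .$$

### 5.1 Lower Bound

Let $C_\lambda$ be the distribution function of $c_\lambda$.

* **A0:** $\Lambda$ is a bounded subset of $\mathbb R^{d_\Lambda}$, and $\|C_\lambda-C_{\lambda'}\|_\infty\lesssim|\lambda-\lambda'|^\nu$ for some $\nu>0$.
* **AInd:** $c_{\lambda_0}\equiv1$ for some $\lambda_0\in\Lambda$.

Assumption A0 is weaker than its namesake in Gayraud and Tribouley (2009), which bears on the densities.

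**Theorem 1.** *Assume A0 and AInd. For every $\delta\in(0,1)$ there are $a>0$ and $n_0$ such that, for all $n\ge n_0$, $1\le k\le n$, $T\in\mathcal R_k$ and $t\in\mathbb R$,*
$$\inf_{c\in\Gamma(av_{n,k})}P_c(T>t)\ \le\ P_0\big(T>t-\delta\sigma_0(T)\big)+\delta .\tag{6}$$

### 5.2 Upper Bound

* **ASup:** for some $b>0$ and all $D\geq 1$, $\ \sup_\lambda\inf_{Q\in\mathcal P_D}\|c_\lambda-Q\|_\infty\lesssim e^{-bD}$.

By Bernstein's approximation theorem, ASup holds if the $c_\lambda$ extend to uniformly bounded holomorphic functions on a common complex neighbourhood of the cube. We call the model *polynomial* if it is contained in some $\mathcal P_{D_0}$.

**Theorem 2.** *Assume ASup. There are constants $k_0,K_1$ with the following property. Let $k\ge k_0\log n$, or only $k\ge k_0$ if the model is polynomial. For $\alpha\in(0,1)$, take*
$$D=\lfloor k/(5d)\rfloor\wedge\lfloor n^{1/(4s+d)}\rfloor,\qquad t=(1+\alpha^{-1/2})K_1D^d/n .$$
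*Then $\widetilde T_\lambda\in\mathcal R_k$. Moreover, there are $A$ and $n_0$, free of $k$, such that for $n\ge n_0$,*
$$\sup_\lambda P_\lambda\big(\widetilde T_\lambda>t-\sigma_\lambda(\widetilde T_\lambda)\big)\le\alpha,\tag{7}$$
$$\sup_{c\in\Gamma(Av_{n,k})}P_c\big(\inf_\lambda\widetilde T_\lambda\le t\big)\le\alpha .\tag{8}$$

### 5.3 Optimality

A test of order $k$ can reject only if $T_{\lambda_0}>t_{\lambda_0}$. Theorems 1 and 2 therefore give the following result.

**Theorem 3.** *Assume A0, AInd and ASup, and let $k_n\le n$ satisfy the condition of Theorem 2. Then $v_{n,k_n}$ is the minimax rate of order $k_n$. It is of the order of $n^{-2s/(4s+d)}$ if and only if $k_n\gtrsim n^{1/(4s+d)}$.*

## 6 Examples

### 6.1 Models

Theorem 3 applies to the hypothesis of independence and to the Farlie–Gumbel–Morgenstern family, which are polynomial. It also applies to the bivariate Frank, Plackett and Ali–Mikhail–Haq families, on compact sets of interior parameters containing independence. Theorem 1 covers in addition the bivariate Gaussian, Gumbel and positively dependent Clayton families, on compact parameter sets containing independence.

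### 6.2 The wavelet statistic

The statistic $\widetilde T_j(\lambda)$ of Gayraud and Tribouley (2009) belongs to $\mathcal R_{n_1+2}$. So does any linear combination of such statistics over levels, wavelets and splits with the same $n_1$. Under A0, AInd and (5), none of them separates faster than $(nn_1^6)^{-s/(2s+4)}$. Taking a maximum over $O(\log n)$ levels, as their adaptive test does, gains at most a logarithmic factor; see the end of Section 9.3.

### 6.3 Statistics of fixed order

For fixed $k$, the slack can be removed. Call $T$ *symmetric* if it is invariant under permutations of the sample.

**Corollary 1.** *Assume A0 and AInd, and fix $k$. Let $T_n\in\mathcal R_k$ be symmetric, let $t_n$ be arbitrary, and let $v_n=o(n^{-s/(2s+2d)})$. Then*
$$\liminf_n\Big\{P_0(T_n>t_n)+\sup_{c\in\Gamma(v_n)}P_c(T_n\le t_n)\Big\}\ge1 .$$
*For $d=2$ and $\mathcal C_\Lambda=\{1\}$, the rate $n^{-s/(2s+4)}$ is attained by the Cramér–von Mises statistic $\iint(C_n(u,v)-uv)^2\,du\,dv$, where $C_n$ is the empirical copula. This statistic has order five.*

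Thus no linear combination of pattern frequencies of fixed length improves on the Cramér–von Mises rate, even with coefficients depending on $n$. The proof is in Section 9.5.

## 7 Discussion

The exponents have an informal explanation. After averaging over the other points, a term of order $k$ is a piecewise polynomial of degree at most $k$ in the gap between two observations. A zero gap is an endpoint of the domain, where polynomials resolve the scale $1/\beta$ with $\beta=k^2$. A similar square-root gain is known for the reconstruction of words from subwords (Krasikov and Roditty, 1997). An oscillation of amplitude $\rho$ and frequency $N\ge\beta$ then produces a signal $\rho^2(\beta/N)^{2d}$, against a noise $\beta^{d/2}/n$. Equating them with $\rho=N^{-s}$ gives $v_{n,k}$.

The results have the following limits.

* Theorem 1 says nothing about arbitrary discontinuous functions of the exact pattern counts.
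* Theorem 2 does not cover unbounded null densities, such as the Gaussian, Clayton and Gumbel ones.
* The degree $D$ is free of $s$ when $k\le n^{1/(4s+d)}$, but depends on $s$ for larger orders. We do not study adaptation in that regime.
* The condition $s\ge1/2$ enters the lower bound through $kv_{n,k}\le1$ for $k\le n^{1/(4s+d)}$. We do not know whether it can be removed.

## 8 Proof of Theorem 2

By ASup and Markov's inequality for polynomials, the $c_\lambda$ have uniformly bounded derivatives of each order. They are thus uniformly bounded, Lipschitz, and bounded in $\|\cdot\|_B$. For $k_0$ and $n$ large, we have $D\asymp\kappa$ and $\sup_\lambda\|c_\lambda-Q_\lambda\|_\infty\le n^{-1/2}$. Set
$$\tau=D^d/n,\qquad L=(nD^{3d})^{1/(2s+2d)} .$$
Then
$$\beta\le L\le n^{2/(4s+d)}\le\sqrt n,\qquad L^{-s}\asymp v_{n,k},\qquad(\beta/L)^dL^{-s}=\sqrt\tau .\tag{9}$$

### 8.1 Expansion of the statistic

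For a function $g$ on the cube, let $\widehat g$ be the image of the measure $g(u)\,du$ under $u\mapsto(\widehat F^j(u^j))_j$. Given the first subsample, the $\widehat U_i$ are i.i.d. with law $\widehat c$. Let $\nu_j$ be the image of Lebesgue measure on $[0,1]$ under $\widehat F^j$. Define the event
$$\Omega=\big\{|I|/2\le\nu_j(I)\le2|I|\ \text{ for all $j$ and all intervals }I\subset[0,1]\text{ with }|I|\ge n^{-2/3}\big\}.$$
The next two lemmas are proved in Appendix A.

**Lemma 2.** *Uniformly in the copula density $c$, we have $P_c(\Omega^c)=O(n^{-r})$ for every $r$. Moreover, $Z=\sup_\lambda\|\widehat{c_\lambda}-Q_\lambda\|_\Phi$ satisfies $E_cZ^4\lesssim\tau^2$.*

**Lemma 3.** *Let $N$ be an integer with $2\beta\le N\le n^{2/3}/4$. There is a constant $K$ such that, on $\Omega$ and for every $g$,*
$$\|\widehat g\|_\Phi\gtrsim(\beta/N)^d\big(\|g\|-K\|g\|_BN^{-s}\big)_+ .$$

Let the true density $c$ belong to $\mathcal F\cup\mathcal C_\Lambda$. Put $\xi_i=\delta_{\widehat U_i}-\widehat c$, let $\bar\xi$ be the mean of the $\xi_i$, and put $\mu_\lambda=\widehat c-Q_\lambda$. Then
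$$\widetilde T_\lambda=\|\mu_\lambda\|_\Phi^2+2\langle\bar\xi,\mu_\lambda\rangle_\Phi+W,\qquad W=\frac1{n_2(n_2-1)}\sum_{i\ne i'}\langle\xi_i,\xi_{i'}\rangle_\Phi .\tag{10}$$

Write $E_2$ for the expectation given the first subsample, and work on $\Omega$. Since $c$ is bounded, $\widehat c\lesssim\nu_1\otimes\dots\otimes\nu_d$. Cutting $[0,1]$ into intervals of length $1/\beta$ and using (2), we get
$$\sup_x\int\Phi(x,y)\,d\widehat c(y)\lesssim1,\qquad\iint\Phi^2\,d\widehat c\,d\widehat c\lesssim\beta^d .$$
For a measure $\mu$, set $f(x)=\langle\delta_x,\mu\rangle_\Phi$. The first bound and Schur's test give
$$\int f^2d\widehat c=\langle f\widehat c,\mu\rangle_\Phi\le\|f\widehat c\|_\Phi\|\mu\|_\Phi\lesssim\Big(\int f^2d\widehat c\Big)^{1/2}\|\mu\|_\Phi .$$
Hence $\int f^2d\widehat c\lesssim\|\mu\|_\Phi^2$. Since $W$ is a degenerate $U$-statistic, we conclude that
$$E_2\langle\bar\xi,\mu\rangle_\Phi^2\lesssim\|\mu\|_\Phi^2/n,\qquad E_2W^2\lesssim\beta^d/n^2=\tau^2 .\tag{11}$$

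### 8.2 Proof of Relation (7) (First type error)

Under $P_\lambda$, we have $\|\mu_\lambda\|_\Phi\le Z$. Also, $|\widetilde T_\lambda|\lesssim\beta^d$ everywhere. By (10), (11) and Lemma 2,
$$E_\lambda\widetilde T_\lambda^2\lesssim E_\lambda Z^4+E_\lambda Z^2/n+\tau^2+\beta^{2d}P_\lambda(\Omega^c)\lesssim\tau^2 .$$
Choose $K_1$ so that $E_\lambda\widetilde T_\lambda^2\le K_1^2\tau^2$. Then $t-\sigma_\lambda(\widetilde T_\lambda)\ge\alpha^{-1/2}K_1\tau$, and Markov's inequality gives (7).

### 8.3 Proof of Relation (8) (Second type error)

All the $\mu_\lambda$ lie in the span of $\widehat c$ and $\mathcal P_D$, whose dimension is at most $(D+1)^d+1$. Let $Y$ be the norm of the projection of $\bar\xi$ on this span. Applying (11) to an orthonormal basis gives $E_2Y^2\lesssim\tau$ on $\Omega$. By (10), simultaneously for all $\lambda$,
$$\widetilde T_\lambda\ge\tfrac12\|\mu_\lambda\|_\Phi^2-2Y^2-|W|\ge\tfrac14\|\widehat{c-c_\lambda}\|_\Phi^2-\tfrac12Z^2-2Y^2-|W| .$$

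Let $c\in\Gamma(Av_{n,k})$, and apply Lemma 3 with $N=\lceil2L\rceil$. By (9), for $A$ large, the first term on the right is at least a constant times $A^2\tau$ on $\Omega$, for every $\lambda$. The other three terms have expectation $O(\tau)$ on $\Omega$. Markov's inequality bounds the probability in (8) by $P_c(\Omega^c)+O(A^{-2})$. This proves Theorem 2. ∎

## 9 Proof of Theorem 1

### 9.1 Prior on the alternatives

Let $\eta>0$ be a small constant, and set
$$N_0=(n\kappa^{3d})^{1/(2s+2d)},\qquad N=\lceil256N_0\rceil,\qquad\rho=\eta N_0^{-s}=\eta v_{n,k} .$$
Note that $N_0\ge\kappa^2$. Fix a smooth function $\psi$, compactly supported in $(0,1)$, with $\int\psi=0$, $\int\psi^2=1$ and $|\psi|\le2$. Put $\psi_\ell(u)=\psi(Nu-\ell)$ for $0\le\ell<N$. With independent uniform signs $\varepsilon$, define $c_\varepsilon=1+\rho g_\varepsilon$, where
$$g_\varepsilon(u)=\prod_{j=1}^df_j(u^j),\quad f_j=\sum_\ell\varepsilon_{j,\ell}\psi_\ell,\qquad\text{if }k\le n^{1/(4s+d)},\tag{12}$$
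$$g_\varepsilon(u)=\sum_{\ell_1,\dots,\ell_d}\varepsilon_{\ell_1,\dots,\ell_d}\prod_{j=1}^d\psi_{\ell_j}(u^j),\qquad\text{if }k>n^{1/(4s+d)}.\tag{13}$$
In both cases $\|g_\varepsilon\|=1$, $|g_\varepsilon|\le2^d$, and $g_\varepsilon$ integrates to zero in each variable. For $\eta$ small, $c_\varepsilon$ is therefore a copula density, and it belongs to $\mathcal F$ by (B1). Let $\bar P$ be the mixture of the laws $P_{c_\varepsilon}$.

### 9.2 Separation from the null hypothesis

We show that, uniformly in $k$,
$$\Pr\big(c_\varepsilon\notin\Gamma(\rho/8)\big)\to0 .\tag{14}$$
Integration by parts gives $|\langle c_\lambda-c_{\lambda'},g_\varepsilon\rangle|\lesssim N^d\|C_\lambda-C_{\lambda'}\|_\infty$. By A0, we can split $\Lambda$ into a number of pieces polynomial in $N$, so that this inner product is at most $\rho/4$ within each piece, for every $\varepsilon$.

Suppose that $c_\varepsilon$ and $c_{\varepsilon'}$ are each within $\rho/8$ of some density from the same piece. Then
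$$\rho\big(1-\langle g_\varepsilon,g_{\varepsilon'}\rangle\big)=\langle c_\varepsilon-c_{\varepsilon'},g_\varepsilon\rangle\le\rho/2 .$$
For independent $\varepsilon,\varepsilon'$, Hoeffding's inequality gives $\Pr(\langle g_\varepsilon,g_{\varepsilon'}\rangle\ge1/2)\le2e^{-N/8}$. The probability that $c_\varepsilon$ is within $\rho/8$ of some density from a given piece is thus at most $\sqrt2e^{-N/16}$. Since $N\ge n^{1/(2s+2d)}$, a union bound proves (14).

### 9.3 Reduction to a coupling

The infimum of $P_c(T>t)$ over $\Gamma(\rho/8)$ is at most $\bar P(T>t)$ plus the probability in (14). Hence (6), with $a=\eta/8$, follows from
$$\bar P(T>t)\le P_0\big(T>t-\delta\sigma_0(T)\big)+\delta/2 .\tag{15}$$

In case (13), Ingster's classical computation gives
$$1+\chi^2(\bar P,P_0)=E\big(1+\rho^2\langle g_\varepsilon,g_{\varepsilon'}\rangle\big)^n\le\exp\Big(\frac{n^2\rho^4}{2N^d}\Big)\le e^{\eta^4/2}.$$
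So (15) holds for $\eta$ small, whatever the statistic. In case (12), we use the following result.

**Proposition 1.** *There is an absolute constant $K_0$ with the following property. Consider the prior (12), and suppose that*
$$N\ge256k^2,\qquad\gamma:=2^d\rho\le1/k,\qquad x:=n\rho^2\big(K_0k^3/N^2\big)^d\le1/4 .$$
*Then there is a coupling of $U\sim P_0$ and $U'\sim\bar P$ such that, for every $T\in\mathcal R_k$,*
$$E\big(T(U')-T(U)\big)^2\le(22x+8\gamma k)\,\sigma_0(T)^2 .$$

With our parameters, $N\ge256k^2$ and $x\le K_0^d\eta^2$. Since $s\ge1/2$, we also have $\gamma k\le2^d\eta k^{1-2s}\le2^d\eta$. By Chebyshev's inequality, $|T(U')-T(U)|>\delta\sigma_0(T)$ has probability $O(\eta/\delta^2)$. This proves (15) for $\eta$ small, and hence Theorem 1.

The coupling does not depend on $T$. Replacing $\eta$ by $\eta/J$ and using a union bound therefore extends (6), with $a/J$ in place of $a$, to the event that one of $J\le n$ statistics exceeds its critical value. Each critical value is then lowered by its own slack on the right-hand side.

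### 9.4 Proof of Proposition 1

The central estimate is one-dimensional. It is proved in Appendix B.

**Lemma 4.** *Let $1\le r\le m\le k$, $N\ge256k^2$ and $f=\sum_\ell\varepsilon_\ell\psi_\ell$. For an absolute constant $K_0$ and every $P\in\mathcal V_{m,k}$,*
$$\sum_{R\subset\{1,\dots,m\},\,|R|=r}E\,\Big\|\int P(u)\prod_{i\in R}f(u_i)\,du_R\Big\|^2\le\theta^r\|P\|^2,\qquad\theta=K_0k^3/N^2 .$$
*The norm on the left is taken in the remaining variables.*

We may assume that $E_0T=0$. Write $T=\sum_AT_A$ as in Lemma 1, so that $\sigma^2:=\sigma_0(T)^2=\sum_A\|T_A\|^2$. For $R\subset A$, put
$$G_RT_A=\int T_A\prod_{i\in R}g_\varepsilon(u_i)\,du_R .$$

**Step 1: tensorization.** Let $B_R$ be the positive semidefinite operator on $\mathcal V_{|A|,k}$ whose quadratic form is the term indexed by $R$ in Lemma 4. Since $f_1,\dots,f_d$ are independent, $E\|G_RT_A\|^2=\langle B_R^{\otimes d}T_A,T_A\rangle$. As $\sum_RB_R^{\otimes d}\le(\sum_RB_R)^{\otimes d}$, we obtain
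$$\sum_{R\subset A,\,|R|=r}E\|G_RT_A\|^2\le\theta^{dr}\|T_A\|^2 .\tag{16}$$

**Step 2: the coupling.** Draw $\varepsilon$, and independently draw uniform vectors $U_i$. For each $i$ independently, set $U_i'=U_i$ with probability $1-\gamma$. Otherwise, draw $U_i'$ afresh from the density $1+2^{-d}g_\varepsilon$. Given $\varepsilon$, the pairs $(U_i,U_i')$ are i.i.d., and $U_i'$ has density $c_\varepsilon$.

Let $E_i'$ denote integration of the $i$th variable against $c_\varepsilon$, and put $\Pi_S'=\prod_{i\in S}(\mathrm{Id}-E_i')$. The function $T_A$ has Lebesgue integral zero in each of its variables, so $\prod_{i\in R}E_i'\,T_A=\rho^{|R|}G_RT_A$. Expanding $\prod_{i\in A}\{(\mathrm{Id}-E_i')+E_i'\}$ gives
$$T=\sum_S\Pi_S'(T_S+H_S),\qquad H_S=\sum_{R\ne\emptyset,\ R\cap S=\emptyset}\rho^{|R|}G_RT_{S\cup R} .$$
Only sets with $|S|\le k$ contribute. Therefore $T(U')-T(U)=V_1+V_2$, where
$$V_1=\sum_S(\Pi_S'H_S)(U'),\qquad V_2=\sum_S\big\{(\Pi_S'T_S)(U')-T_S(U)\big\}.$$
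Given $\varepsilon$, the terms of each sum are orthogonal, since the term indexed by $S$ is centred in each pair $(U_i,U_i')$, $i\in S$. Moreover, $\Pi_S'$ is an orthogonal projection under $P_{c_\varepsilon}$, and $c_\varepsilon\le1+\gamma$. For any function $h$ of the variables in $S$, it follows that
$$E\big[(\Pi_S'h)(U')^2\mid\varepsilon\big]\le(1+\gamma)^{|S|}\|h\|^2 .\tag{17}$$

**Step 3: the term $V_1$.** Use (17) with $(1+\gamma)^k\le e$. Then apply Minkowski's inequality over $r=|R|$, the Cauchy–Schwarz inequality over the at most $n^r$ sets $R$, and (16):
$$(EV_1^2)^{1/2}\le\sqrt e\sum_{r\ge1}\rho^r\Big(n^r\sum_A\sum_{R\subset A,\,|R|=r}E\|G_RT_A\|^2\Big)^{1/2}\le\sqrt e\,\sigma\sum_{r\ge1}x^{r/2}\le2\sqrt{ex}\,\sigma .$$

**Step 4: the term $V_2$.** For functions $h,h'$ on $[0,1]^d$ with Lebesgue integral zero, the construction gives
$$E\big[(h(U_i')-E_i'h)\,h'(U_i)\mid\varepsilon\big]=(1-\gamma)\langle h,h'\rangle .$$
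Taking tensor products, we get $E[(\Pi_S'T_S)(U')\,T_S(U)\mid\varepsilon]=(1-\gamma)^{|S|}\|T_S\|^2$. With (17) and $\gamma k\le1$, this yields
$$EV_2^2\le\sum_S\big\{(1+\gamma)^{|S|}+1-2(1-\gamma)^{|S|}\big\}\|T_S\|^2\le4\gamma k\sigma^2 .$$
Finally, $E(V_1+V_2)^2\le(8ex+8\gamma k)\sigma^2$. ∎

### 9.5 Proof of Corollary 1

A constant statistic has total error one, so we may standardize $T_n$ under $P_0$. By symmetry,
$$T_n=\sum_{m=1}^k\binom nm^{-1/2}\sum_{|A|=m}h_{n,m}(U_A),\qquad\sum_m\|h_{n,m}\|^2=1,$$
with symmetric, completely degenerate kernels. By Lemma 1, these kernels lie in fixed finite-dimensional spaces. Any subsequence thus has a further subsequence along which $h_{n,m}\to h_m$ for all $m$.

Along it, $T_n$ converges in law to $\sum_mI_m(h_m)/\sqrt{m!}$, where $I_m$ is the multiple Wiener integral (Dynkin and Mandelbaum, 1983). A nonconstant finite sum of such integrals has a density (Shigekawa, 1980). Hence, along this subsequence,
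$$\lim_{\delta\to0}\ \limsup_n\ \sup_tP_0(t-\delta<T_n\le t)=0 .$$
For each $\delta$, we eventually have $\Gamma(av_{n,k})\subset\Gamma(v_n)$. The first claim now follows from (6).

For the second claim, let $R_i,S_i$ be the ranks. Integration shows that the Cramér–von Mises statistic is an affine combination of the terms $(n-R_i\vee R_{i'})(n-S_i\vee S_{i'})$ and $(n^2-R_i^2)(n^2-S_i^2)$. These have order at most four and five.

Let $g=c-1$, and let $G$ be its distribution function. Since the margins are uniform, $G$ vanishes outside the square. Thus $\Psi_g(h,h)\le16\|G\|^2$. Inequality (19) below also holds with the identity in place of $\widehat F^j$, and gives
$$\|G\|\gtrsim h^2\big(\|g\|-KMh^s\big)_+ .$$
Take $1/h=\lceil n^{1/(2s+4)}\rceil$. For $A$ large, $\|G\|\gtrsim A/\sqrt n$ on $\Gamma(An^{-s/(2s+4)})$. The uniform error of the empirical copula is $O_P(n^{-1/2})$, uniformly over copulas, by the multivariate Dvoretzky–Kiefer–Wolfowitz inequality and the Lipschitz property of copulas. A critical value equal to a large multiple of $1/n$, followed by a large choice of $A$, makes both errors small. ∎

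## Appendix A: Proofs of Lemmas 2 and 3

### A.1 Proof of Lemma 2

Let an interval $I\subset[0,1]$ contain $l$ points of the grid $\{0,1/n_1,\dots,1\}$, so that $|l-n_1|I||\le1$. Then $\nu_j(I)$ is a sum of $l$ uniform spacings. It has the law $\mathrm{Beta}(l,n_1+1-l)$, whose $r$th absolute central moment is $O((\sqrt l/n)^r)$. For every fixed $r$, this gives
$$\big(E\,|\nu_j(I)-|I||^r\big)^{1/r}\lesssim\sqrt{(|I|+1/n)/n}.\tag{18}$$
When $|I|\ge n^{-2/3}$, the relative error is $O(n^{-1/6})$ in every $L_r$. There are only $O(n^2)$ sets of consecutive grid points. Markov's inequality and a union bound give the claim on $\Omega$.

Let $\zeta=\max_j\sup_{u\in[0,1]}|\widehat F^j(u)-u|$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $E\zeta^4\lesssim n^{-2}$. Let $B=\prod_jI_j$ be the intersection of the cube with a box in (3). Its preimage $B'$ is a box with sides $\nu_j(I_j)$, whose endpoints are within $\zeta$ of those of $B$. When both boxes have positive volume, the averages of $c_\lambda$ over them differ by $O(\zeta)$. In all cases,
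$$\sup_\lambda|\widehat{c_\lambda}(B)-c_\lambda(B)|\lesssim\Big|\prod_j\nu_j(I_j)-\prod_j|I_j|\Big|+\zeta\prod_jw_j .$$

Put $\bar w_j=w_j+1/n$. Telescope the difference of products, and use Hölder's inequality with (18). The $L_4$-norm of the right-hand side is then at most a constant times $n^{-1/2}\prod_j\bar w_j\sum_j\bar w_j^{-1/2}$. In (3), only a set of $z$ of measure at most $2^d$ contributes. Minkowski's inequality, (2) and $\beta\le n$ give
$$\Big(E\sup_\lambda\|\widehat{c_\lambda}-c_\lambda\|_\Phi^4\Big)^{1/2}\lesssim\frac1n\Big(\int\bar wq\Big)\Big(\int\bar w^2q\Big)^{d-1}\lesssim\frac\beta n\le\tau .$$
Finally, (2) gives $\|c_\lambda-Q_\lambda\|_\Phi^2\lesssim\|c_\lambda-Q_\lambda\|_\infty^2\le1/n\le\tau$. ∎

### A.2 Proof of Lemma 3

Put $h=1/N$. Let $\Pi$ be the projection on the functions that are constant on the boxes of a grid with sides at most $2h$. Apply (B2) with $L=1/(4h)$. Poincaré's inequality gives $\|g_L-\Pi g_L\|\le2h\|\nabla g_L\|\le\|g_L\|/2$. Hence
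$$\|\Pi g\|\ge\tfrac12\|g\|-\tfrac32\|g-g_L\|\ge\tfrac12\big(\|g\|-K\|g\|_Bh^s\big).$$
For regular grids, inequalities of this type go back to Ingster; see also Arias-Castro, Pelletier and Saligrama (2018).

For $z\in[h/4,3h/4]^d$, the grid $z+h\mathbb Z^d$ cuts the cube into boxes with sides in $[h/4,h]$. On $\Omega$, their preimages form a grid with sides in $[h/8,2h]$. The sum of $\widehat g(B)^2$ over the boxes $B$ is thus at least $(h/8)^d\|\Pi g\|^2$, where $\Pi$ refers to the latter grid. Integrating in $z$ gives
$$\Psi_{\widehat g}(h,\dots,h)\gtrsim h^{2d}\big(\|g\|-K\|g\|_Bh^s\big)_+^2 .\tag{19}$$

Next, write each narrow interval as a difference of two wider ones:
$$\mathbf 1_{[z_j,z_j+h)}=\mathbf 1_{[z_j-y_j,\,z_j+h)}-\mathbf 1_{[z_j-y_j,\,z_j)} .$$
This gives $\Psi_\mu(h,\dots,h)\le2^d\sum_{\omega\in\{0,1\}^d}\Psi_\mu(y+h\omega)$. Average over $y\in[0,1/(2\beta)]^d$. Since $h\le1/(2\beta)$, relations (1) and (3) yield
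$$\Psi_\mu(h,\dots,h)\lesssim\beta^d\int_{[0,1/\beta]^d}\Psi_\mu(w)\,dw\lesssim\beta^{-2d}\|\mu\|_\Phi^2 .$$
Together with (19), this proves the lemma. ∎

## Appendix B: Proof of Lemma 4

We need a Markov-type and a Remez-type inequality on the simplex, with constants free of its dimension. They are proved in Appendix C.

**Lemma 5.** *Let $1\le m\le k$ and $\Sigma=\{0<u_1<\dots<u_m<1\}$. Let $P$ be a polynomial of total degree at most $k$. Then*
$$\sum_{i=1}^m\int_\Sigma(\partial_iP)^2\le144k^4\int_\Sigma P^2 .\tag{20}$$
*Moreover, for every $G\subset\{1,\dots,m-1\}$ and $h>0$,*
$$\int_{\Sigma\cap\{u_{i+1}-u_i\le h\ \forall i\in G\}}P^2\le2(16k^2h)^{|G|}\int_\Sigma P^2 .\tag{21}$$

In this appendix, $K$ denotes absolute constants. Call *cells* the intervals $I_\ell=[\ell/N,(\ell+1)/N)$. Given $R$ and $u\in[0,1]^m$, a cell is

* *active* if it contains some $u_i$ with $i\in R$;
* *anchored* if it contains some $u_i$ with $i\notin R$, and *free* otherwise.

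Let $b$ and $b'$ be the numbers of free and of anchored active cells. Among them, let $b_2$ and $b_2'$ be the numbers of cells containing at least two points indexed by $R$. Then
$$b_2\le b,\qquad b+b'+b_2+b_2'\le r .\tag{22}$$
Define the weight $w=(N/r)^{b_2}(k/r)^{b_2'}$. Both bases are at least one.

### B.1 Averaging over the signs

Fix $R$ and the variables outside $R$. For $\ell\in\{0,\dots,N-1\}^R$, put
$$\square_\ell=\prod_{i\in R}I_{\ell_i},\qquad Y_\ell=\int_{\square_\ell}P\prod_{i\in R}\psi_{\ell_i}(u_i)\,du_R .$$
The weight takes a constant value $w_\ell$ on $\square_\ell$. Let $O(\ell)$ be the set of cells used an odd number of times by $\ell$. Orthogonality of products of signs and the Cauchy–Schwarz inequality give
$$E\Big(\int P\prod_{i\in R}f(u_i)\,du_R\Big)^2=\sum_O\Big(\sum_{O(\ell)=O}Y_\ell\Big)^2\le\Big(\max_O\sum_{O(\ell)=O}w_\ell^{-1}\Big)\sum_\ell w_\ell Y_\ell^2 .$$

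Given $O$, the index $\ell$ is determined by three data:

* the set $\mathcal E$ of active cells outside $O$;
* the occupation numbers, for which there are at most $2^r$ choices;
* the assignment of the labels, for which there are at most $r!$ choices.

Every cell of $\mathcal E$ is used at least twice. So $w_\ell^{-1}$ is at most the product, over $\mathcal E$, of $r/N$ for a free cell and $r/k$ for an anchored one. There are at most $N$ free cells and at most $k$ anchored cells. Therefore
$$\sum_{O(\ell)=O}w_\ell^{-1}\le2^rr!\,(1+r/N)^N(1+r/k)^k\le(2e^2r)^r .\tag{23}$$

### B.2 Cancellation in the free cells

Fix $\ell$, and let $R_1,\dots,R_b$ be the sets of indices in the free active cells. The cube in which $u_{R_t}$ varies splits into $|R_t|!$ simplices, according to the order of its coordinates. The function $\prod_{i\in R_t}\psi_{\ell_i}(u_i)$ is symmetric and has integral zero on this cube. It therefore has integral zero on each simplex.

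Let $\Pi_t$ be the operator that averages over these simplices. We may thus replace $P$ by $\prod_t(\mathrm{Id}-\Pi_t)P$ in $Y_\ell$.

A free cell contains no other point. Hence, the other variables being fixed, $P$ is a single polynomial on each product of such simplices. On each simplex, Poincaré's inequality holds in the form $\|F-\Pi_tF\|^2\le N^{-2}\|\nabla F\|^2$. To see this, extend $F$ symmetrically to the cube of side $1/N$ and use Poincaré's inequality there.

Apply this successively in the $b$ groups of variables, and use $\|\psi_{\ell_i}\|^2=1/N$. We get
$$Y_\ell^2\le N^{-r-2b}\sum_J\int_{\square_\ell}(\partial_JP)^2\,du_R .$$
Here $J$ runs over the sets with exactly one index in each $R_t$, and $\partial_J=\prod_{i\in J}\partial_i$ is taken inside each chamber. With (23), the left-hand side in Lemma 4 is at most
$$\Big(\frac{2e^2r}N\Big)^r\sum_{|R|=r}\int_{[0,1]^m}wN^{-2b}\sum_J(\partial_JP)^2\,du ,\tag{24}$$
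where $w$, $b$ and the range of $J$ depend on $(R,u)$.

### B.3 Counting the configurations

It suffices to bound the contribution of each chamber to (24) by $\theta^r$ times the integral of $P^2$ on that chamber. After relabelling, the chamber is $\Sigma$.

On $\Sigma$, the indices of all the points in one active cell form a run of consecutive integers. Call *configuration* the set $R$ together with these $b+b'$ runs. A configuration determines $b,b',b_2,b_2'$ and the range of $J$.

The runs contain $b'+y$ indices outside $R$, for some $y\ge0$. They contain $r+b'+y$ indices in all, and hence $r-b+y$ internal gaps. Each of these gaps is at most $1/N$. By (21), the integral of $(\partial_JP)^2$ over the points with a given configuration is at most
$$2\,(16k^2/N)^{r-b+y}\int_\Sigma(\partial_JP)^2 .\tag{25}$$

Fix $J$, $b'$ and $y$, and count the compatible configurations. Choose the first index of each anchored run, in at most $k^{b'}/b'!$ ways. Together with $J$, this gives one representative for each run. Now list the indices of the runs in increasing order. Record for each whether it starts a run, whether it lies in $R$, and whether it is a representative. These marks and the representatives determine the configuration. The count is thus at most $8^{2r+y}k^{b'}/b'!$.

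Since $N\ge256k^2$, we have $\sum_{y\ge0}(128k^2/N)^y\le2$. Iterating (20) gives
$$\sum_{|J|=b}\int_\Sigma(\partial_JP)^2\le\frac{(144k^4)^b}{b!}\int_\Sigma P^2 .$$
Also, $1/b!\le e^rr^{-b}$ and $1/b'!\le e^rr^{-b'}$. Insert these bounds and (25) in (24). Each quadruple $(b,b',b_2,b_2')$ contributes at most $K^r\int_\Sigma P^2$ times
$$\Big(\frac rN\Big)^r\Big(\frac Nr\Big)^{b_2}\Big(\frac kr\Big)^{b_2'}N^{-2b}\Big(\frac{k^2}N\Big)^{r-b}\Big(\frac{k^4}r\Big)^b\Big(\frac kr\Big)^{b'}
=r^{\,r-b-b'-b_2-b_2'}\ k^{\,2r+2b+b'+b_2'}\ N^{-2r-b+b_2}.$$
By (22), the exponent of $r$ is nonnegative, so we may replace the base $r$ by $k$. The expression is then at most
$$\Big(\frac{k^3}{N^2}\Big)^r\Big(\frac kN\Big)^{b-b_2}\le\Big(\frac{k^3}{N^2}\Big)^r .$$
There are at most $(r+1)^4\le16^r$ quadruples. This proves Lemma 4. ∎

## Appendix C: Proof of Lemma 5

For $x\in(0,\infty)^{m+1}$, put $t=x_0+\dots+x_m$ and $u_i=(x_0+\dots+x_{i-1})/t$. Then $u\in\Sigma$ and $dx=t^m\,dt\,du$. Let $\|\cdot\|_*$ be the norm of $L_2(e^{-t}dx)$.

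The function $\widetilde P(x)=t^kP(u)$ is a homogeneous polynomial of degree $k$, and $(\partial_{x_{i-1}}-\partial_{x_i})\widetilde P=t^{k-1}(\partial_iP)(u)$. Consequently,
$$\|\widetilde P\|_*^2=(2k+m)!\int_\Sigma P^2,\qquad\|(\partial_{x_{i-1}}-\partial_{x_i})\widetilde P\|_*^2=(2k+m-2)!\int_\Sigma(\partial_iP)^2 .\tag{26}$$

The Laguerre polynomials $L_j$ are orthonormal for $e^{-x}dx$. They satisfy $L_j'=-\sum_{i<j}L_i$ and $|L_j(x)|\le e^{x/2}$ for $x\ge0$ (Szegő, 1975).

**Proof of (20).** Expand $\widetilde P=\sum_{|\alpha|\le k}p_\alpha\prod_iL_{\alpha_i}(x_i)$. Hardy's inequality, in the form $\sum_{i\ge0}(\sum_{j>i}a_j)^2\le4\sum_jj^2a_j^2$, gives
$$\sum_{i=0}^m\|\partial_{x_i}\widetilde P\|_*^2\le4\sum_\alpha\Big(\sum_i\alpha_i^2\Big)p_\alpha^2\le4k^2\|\widetilde P\|_*^2 .$$
Hence $\sum_{i=1}^m\|(\partial_{x_{i-1}}-\partial_{x_i})\widetilde P\|_*^2\le16k^2\|\widetilde P\|_*^2$. Since $(2k+m)(2k+m-1)\le9k^2$, relation (26) gives (20).

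**Proof of (21).** For a univariate polynomial $F$ of degree at most $k$, the bound on $L_j$ and the Cauchy–Schwarz inequality give
$$F(x)^2e^{-x}\le(k+1)\int_0^\infty F(y)^2e^{-y}dy .$$
Applying this in each variable $x_i$, $i\in G$, we obtain
$$\int_{\{x_i\le8kh\ \forall i\in G\}}\widetilde P^2e^{-t}dx\le(16k^2h)^{|G|}\|\widetilde P\|_*^2 .$$
Since $x_i=t(u_{i+1}-u_i)$, the domain on the left contains all points with $t\le8k$ and $u$ in the domain of (21). A Gamma variable of shape $2k+m+1\le4k$ is at most $8k$ with probability at least $1/2$. The left-hand side is therefore at least $\frac12(2k+m)!$ times the left-hand side of (21). Relation (26) completes the proof. ∎

## References

Arias-Castro, E., Pelletier, B. and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.* 30.

Baringhaus, L. and Grübel, R. (2026a). Efficiency of pattern-based independence test. arXiv:2605.12296.

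Baringhaus, L. and Grübel, R. (2026b). Pattern-based tests for two-dimensional copulas. arXiv:2605.13710.

Bergsma, W. and Dassios, A. (2014). A consistent test of independence based on a sign covariance related to Kendall's tau. *Bernoulli* 20.

Berrett, T. B., Kontoyiannis, I. and Samworth, R. J. (2021). Optimal rates for independence testing via $U$-statistic permutation tests. *Ann. Statist.* 49.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* 1.

Dynkin, E. B. and Mandelbaum, A. (1983). Symmetric statistics, Poisson point processes, and multiple Wiener integrals. *Ann. Statist.* 11.

Ermakov, M. (2021). On uniform consistency of nonparametric tests I. *J. Math. Sci.* 258.

Even-Zohar, C. (2020). Patterns in random permutations. *Combinatorica* 40. arXiv:1811.07883.

Gayraud, G. and Tribouley, K. (2009). A test of goodness-of-fit for the copula densities. arXiv:0902.4842.

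Genest, C., Rémillard, B. and Beaudoin, D. (2009). Goodness-of-fit tests for copulas: a review and a power study. *Insurance Math. Econom.* 44.

Hoeffding, W. (1948). A non-parametric test of independence. *Ann. Math. Statist.* 19.

Hsieh, J.-T., Kane, D. M., Kothari, P. K., Li, J., Mohanty, S. and Tiegel, S. (2026). Rigorous implications of the low-degree heuristic. arXiv:2601.05850.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives I–III. *Math. Methods Statist.* 2.

Kim, I., Balakrishnan, S. and Wasserman, L. (2022). Minimax optimality of permutation tests. *Ann. Statist.* 50.

Krasikov, I. and Roditty, Y. (1997). On a reconstruction problem for sequences. *J. Combin. Theory Ser. A* 77.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

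Shigekawa, I. (1980). Derivatives of Wiener functionals and absolute continuity of induced measures. *J. Math. Kyoto Univ.* 20.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.
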